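# Eliminating Bias at Finite Cost and Variance: Exact Criteria for Functions of a Scalar Mean and for Semialgebraic Weight Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-gradient training weights each objective by a nonlinear function of mean gradients, so plug-in updates are biased. We ask which functions $f$ of a mean $\mu\in\mathbb R^k$ have an unbiased estimator with finite expected sample size and finite variance. Our answers involve a sum $Sf(\mu)$, over dyadic scales, of the normalized distance from $f$ to affine functions near $\mu$. For bounded $f$ and noise with a known variance bound, we give a sampler with cost and second moment $O_k(1+Sf(\mu))$. It is unbiased at every Lebesgue point where the sum is finite.

We prove converses against all sequential estimators under Gaussian noise. For $k=1$ we characterize the Borel functions that can be debiased almost everywhere. For functions of bounded variation the criterion is that $Sf<\infty$ almost everywhere, and some $C^1$ functions fail it. In any dimension, every semialgebraic function can be debiased everywhere. A bounded one can be debiased with locally bounded cost and variance exactly when the sup-norm form of $Sf$ is locally bounded. The AdvIBP and MGDA directions can thus be estimated without bias, but not with locally bounded cost and variance.

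## 1 Introduction

Fan and Li (2021) train certifiably robust networks by descending two losses at once. An adversarial loss bounds the robust loss from below, and an interval bound propagation (IBP) loss bounds it from above. Their method AdvIBP, like the multiple-gradient descent algorithm MGDA (Désidéri 2012), combines the gradients $g_1,\dots,g_M$ of the objectives into a direction

$$
d=\sum_{a=1}^M\kappa_a(\Gamma)\,g_a,\qquad \Gamma_{ab}=\langle g_a,g_b\rangle . \tag{1}
$$

Only mini-batch gradients are available, and substituting them in (1) gives a biased update. Removing this bias is a central aim of their paper.

Two independent mini-batches give an unbiased sample of $\Gamma$, so this aim leads to a basic question. *For which $f$ can $f(\mathbb EX)$ be estimated without bias, with finite expected sample size and finite variance?* Under these two conditions, averaging converges at the Monte Carlo rate (Glynn and Whitt 1992). Three lines of work bear on the question.

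**Reducing the bias.** Fan and Li compute the weights from moving averages of past gradients. This decorrelates the weights from the current mini-batch, but leaves the bias due to the nonlinearity of $\kappa$. Other methods control the error by growing batches (Liu and Vicente 2019; Chen 2026), gradient tracking (Fernando et al. 2023) or double sampling (Chen et al. 2023).

**Sufficient conditions.** Random truncation of a telescoping series removes bias exactly (McLeish 2011; Rhee and Glynn 2015). For functions of a mean, Blanchet, Glynn and Pei (2019) obtain finite cost and variance under assumptions that include an $\alpha$-Hölder gradient near the mean and $3(1+\alpha)$ moments. Wang and Wang (2022) and Chopin, Crucinio and Singh (2024) also treat smooth functions. Kahalé (2019) determines when estimators built from a *given* series are square integrable.

**Necessary conditions.** The sequential Cramér–Rao inequality bounds cost times variance from below by $f'(\mu)^2$ (Wolfowitz 1947; see Simons and Woodroofe 1983 for an almost-everywhere form). Characterizations are known when the output must be a coin flip (Keane and O'Brien 1994; Nacu and Peres 2005) or nonnegative (Jacob and Thiery 2015). We know of none for finite cost and variance.

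| Approach | Functions | Noise | Exactly unbiased estimator | Converse |
|---|---|---|---|---|
| Lagging, tracking, growing batches | specific rules | various | | |
| Blanchet, Glynn and Pei | $C^{1,\alpha}$ near $\mu$ | $3(1+\alpha)$ moments | ✓ | |
| Sequential Cramér–Rao | differentiable | regular models | | necessary only |
| **This work** | bounded with $Sf(\mu)<\infty$, or semialgebraic | known variance bound | ✓ | exact for $k=1$ (a.e.) and for semialgebraic $f$ |

*Table 1: Approaches to the bias of a function of a mean.*

**This work: summing roughness over scales.** Let $\beta(\mu,t)$ be the distance from $f$ to affine functions on the ball of radius $t$ about $\mu$. Differentiability is classically tied to square summability of the numbers $2^j\beta(\mu,2^{-j})$ (Stein and Zygmund 1964; Dorronsoro 1985). We show that debiasing is tied to their summability.

**Main contributions.** The upper bounds below hold for all noise with a known variance bound. The lower bounds hold already for Gaussian noise.

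- A sampler for bounded $f$, in any dimension, whose cost and second moment are controlled by this sum (Theorem 1).
- For scalar means, a matching lower bound in local $L^p$ averages, $1\le p<\infty$, and a characterization of the Borel functions that can be debiased almost everywhere (Theorems 2 and 3).
- For semialgebraic functions in any dimension, unbiased estimation everywhere, and for bounded ones a decidable criterion for locally bounded cost and variance (Theorem 4).

## 2 Background

We observe independent samples $X_1,X_2,\dots\in\mathbb R^k$ from an unknown law $P$.

**Assumption 1.** Every coordinate of $X_1$ has variance at most $1$.

Let $\mathcal P(\mu)$ be the set of such laws with mean $\mu$. It contains $\gamma_\mu=\mathcal N(\mu,I)$. A subscript, as in $\mathbb E_\mu$, always refers to this Gaussian law.

**Samplers.** Let $\mathcal F_n$ be generated by $X_1,\dots,X_n$ and an independent random seed. A *sampler* is a stopping time $N\ge1$ together with an $\mathcal F_N$-measurable output $D$. It *debiases $f$ at* $P\in\mathcal P(\mu)$ if, under $P$,

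$$
\mathbb ED=f(\mu),\qquad \mathbb EN<\infty,\qquad \mathbb ED^2<\infty .
$$

Its *work* is $w(\mu)=(\mathbb E_\mu N\cdot\mathbb E_\mu D^2)^{1/2}$. We count samples only. Computations with the known function $f$ are free.

**Roughness.** Put $t_j=2^{-j}$, and let $B(x,t)$ be the closed ball. For $1\le u<\infty$ define

$$
\beta_u(x,t)=\inf_{\ell\text{ affine}}\Big(\frac1{|B(x,t)|}\int_{B(x,t)}|f-\ell|^u\Big)^{1/u},
\qquad
S_uf(x)=\sum_{j\ge0}2^j\beta_u(x,t_j).
$$

For $u=\infty$ use the supremum over all points of the ball. Both quantities are subadditive in $f$ and nondecreasing in $u$. Moreover,

$$
B(x,t)\subset B(x',t')\ \Longrightarrow\ \beta_u(x,t)\le (t'/t)^{k/u}\beta_u(x',t'). \tag{2}
$$

Call $\mu$ *regular* if the average of $f$ over $B(\mu,t)$ tends to $f(\mu)$ as $t\to0$. For bounded Borel $f$, this includes all Lebesgue points, hence almost every point.

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. It may be discontinuous. The weights of AdvIBP and MGDA are semialgebraic.

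## 3 Methodology

**Overview.** An affine function of the mean is estimated without bias by evaluating it at a sample average. We therefore write $f(\mu)$ as a telescoping sum of affine fits on shrinking balls and, following Rhee and Glynn, evaluate one random term.

Level $j$ costs about $4^j$ samples, and its term has size about $\beta_j=\beta(\mu,t_j)$. If the level is reached with probability $s_j$, it contributes $4^js_j$ to the cost and $\beta_j^2/s_j$ to the second moment. The choice $s_j=t_j\beta_j$ makes both equal to $2^j\beta_j$.

### 3.1 Debiasing with a Feedback Rule

The ideal $s_j$ depends on the unknown mean. Algorithm 1 steers $s_j$ toward it, and recovers from levels at which the mean is badly located.

> **Algorithm 1: Adaptive debiasing**
>
> Set $s_0=1$ and $T_{-1}=0$. For $j=0,1,2,\dots$:
>
> 1. Let $x_j$ be the coordinatewise median of $11$ averages, each of $8k^24^j$ fresh samples.
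> 2. Let $T_j$ be the least-squares affine fit to $f$ on $B(x_j,t_j)$.
> 3. Set $q_j=7/8$ if $s_j<t_j\,\beta_{2k}(x_j,2t_j)$, and $q_j=1/8$ otherwise.
> 4. With probability $q_j$, set $s_{j+1}=q_js_j$ and continue. Otherwise let $Y_j$ be the average of $4^j$ fresh samples and return
> $$D=\frac{(T_j-T_{j-1})(Y_j)}{(1-q_j)\,s_j}.$$

Step 1 is the median-of-means estimator of Nemirovski and Yudin (1983). Spending more samples near a singularity is familiar from nested simulation (Giles and Haji-Ali 2019).

### 3.2 Theoretical Analysis

**Theorem 1 (Sufficiency).** *Let $f:\mathbb R^k\to[-1,1]$ be Borel, and let $\mu$ be regular with $S_{2k}f(\mu)<\infty$. Algorithm 1 debiases $f$ at every $P\in\mathcal P(\mu)$, and*

$$
\mathbb EN+\mathbb ED^2\le C_k\big(1+S_{2k}f(\mu)\big).
$$

**Theorem 2 (Necessity on average).** *Let $f:\mathbb R^k\to[-1,1]$ be Borel, and let $p,u\in[1,\infty)$ with $1+k/u>k$. Let $U$ be bounded and measurable, let $J\ge0$ be an integer, and let $U^+$ be the open $6t_J$-neighborhood of $U$. Every sampler that debiases $f$ at $\gamma_\mu$ for almost every $\mu\in U^+$ satisfies*

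$$
\|S_uf\|_{L^p(U)}\le C_{k,p,u}\,2^J\,\|1+w\|_{L^p(U^+)} .
$$

For $k=1$ both theorems apply with $u=2$. Taking $J=0$, the work $w^*$ of Algorithm 1 satisfies

$$
\|w^*\|_{L^p(U)}\le C_p\|1+w\|_{L^p(U^+)}
$$

against every such competitor, for all finite $p$ at once. Also, on an open subset of $\mathbb R$, work in $L^p_{\rm loc}$ is attainable if and only if $S_2f\in L^p_{\rm loc}$.

The next theorem makes no integrability assumption.

**Theorem 3 (Scalar means).** *Let $f:\mathbb R\to\mathbb R$ be Borel and let $E\subset\mathbb R$ be measurable. The following are equivalent.*

1. *Some sampler debiases $f$ at $\gamma_\mu$ for almost every $\mu\in E$.*
2. *Some sampler, for almost every $\mu\in E$, debiases $f$ at all $P\in\mathcal P(\mu)$.*
3. *Up to a null set, $E$ is a countable union of measurable sets, on each of which $f$ agrees with a bounded Borel function $\tilde f$ having $S_2\tilde f<\infty$ almost everywhere.*

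*If $f$ is bounded and has locally bounded variation, they are also equivalent to:*

4. *$S_2f<\infty$ almost everywhere on $E$.*

Stochastic optimization usually needs bounds that are uniform in $\mu$. For semialgebraic functions we settle this in every dimension.

**Theorem 4 (Semialgebraic rules).** *Let $f:\mathbb R^k\to\mathbb R$ be semialgebraic.*

*(a) One sampler debiases $f$ at every law satisfying Assumption 1, with $\mathbb EN\le C_k$.*

*(b) Suppose $|f|\le1$, and let $\Omega$ be open. The following are equivalent.*

1. *Some sampler debiases $f$ at $\gamma_\mu$ for all $\mu\in\Omega$, with $\mathbb E_\mu N$ and $\mathbb E_\mu D^2$ locally bounded on $\Omega$.*
2. *Algorithm 1 does so, uniformly over all $P\in\mathcal P(\mu)$.*
3. *$S_\infty f$ is locally bounded on $\Omega$.*
4. *For every closed ball $U\subset\Omega$ and $\delta>0$ there is $R\ge1$ such that, for all $\mu\in U$ and $t\in(0,1]$, some $r\in[t/R,t]$ has $\beta_\infty(\mu,r)\le\delta r$.*

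Condition 4 says that no kink persists across arbitrarily many scales. It is a first-order sentence over the reals. It is therefore decidable when $f$ and $\Omega$ are given by polynomial inequalities with rational coefficients.

Part (a) shows why Theorem 2 cannot hold pointwise: a step function can be debiased at its jump, where $S_2f=\infty$. The four theorems are proved in the Appendix.

## 4 Case Studies

**Multi-gradient rules.** Suppose the mini-batch gradients are unbiased and $\mathbb E\|\hat g_a\|^2\le1$. As in double sampling (Chen et al. 2023), two independent mini-batches give $X_{ab}=\langle\hat g_a,\hat g_b'\rangle$ for $a\le b$. This vector has mean $\Gamma$ and satisfies Assumption 1 with $k=M(M+1)/2$.

Let the weights be semialgebraic, extended by zero outside their domain. Apply Theorem 4(a) to each $\kappa_a$ to obtain $D_a$, and return $\sum_aD_a\hat g_a$ with a fresh mini-batch. This update has mean exactly (1) and finite variance. The expected number of mini-batches is bounded in terms of $M$ alone, whatever the size of the network.

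**AdvIBP and MGDA.** For these rules, cost and variance cannot both be locally bounded, however the stochastic gradients are used.

We take AdvIBP with exact gradients, a fixed priority and no regularizer. When $\langle g_1,g_2\rangle>0$, it projects $(g_1+g_2)/2$ onto the angular bisector. Otherwise it removes from the prioritized gradient its component along the other.

Let $\hat g_1=(X,1)$ and $\hat g_2=(1,0)$, where $X\sim\gamma_\mu$ and $|\mu|<1/2$. (Halving both vectors restores the moment bound above.) The second coordinate of the direction tends to $1/2$ as $\mu\downarrow0$. As $\mu\uparrow0$ it tends to $1$ or $0$, depending on the priority. For MGDA take $\hat g_1=(X,0)$ and the same $\hat g_2$. The first coordinate of the direction is then $\max(\mu,0)$.

In both cases $2^j\beta_\infty(0,t_j)$ does not tend to zero. By Lemma 4 in the Appendix, no unbiased sampler has bounded cost and variance near $\mu=0$.

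Moving averages do not avoid the bias. On linear losses, any given step uses a fixed number of Gaussian samples. If its mean exists near $\mu=0$, it is real-analytic there, so it equals neither direction.

**Continuous differentiability is not enough.** For a large power of two $\lambda$, let

$$
f(\mu)=\sum_{j\ge1}\frac{\sin(\lambda^j\mu)}{j\lambda^j}.
$$

This function is locally absolutely continuous with $f'\in L^2_{\rm loc}$, so its Cramér–Rao bound is locally integrable.

At scale $\lambda^{-j}$, the $j$-th term has $\beta_2\ge c\lambda^{-j}/j$ at every point, for an absolute $c>0$. The later terms are $O(\lambda^{-j-1}/j)$ in total. By Taylor's formula, the earlier terms are affine up to the same error. Hence $S_2f\equiv\infty$ for large $\lambda$. By Theorem 3, any sampler debiases $f$ only on a null set of Gaussian means.

An almost everywhere differentiable function agrees with a $C^1$ function outside a set of arbitrarily small measure (Whitney 1951). So there is a $C^1$ function for which every sampler has bias, infinite cost or infinite variance at $99\%$ of the means in $[0,1]$.

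**The sample size must depend on the data.** Let $\chi(s)=\max(1-s^2,0)^3$. Define $f(x,y)=x^2\chi(y/x^2)$ for $0<|x|\le1$, and $f=0$ elsewhere.

On $\Omega=(-\frac12,\frac12)^2$ we have $\beta_\infty((x,y),r)\le(|x|+r)^2$. For $r\le|x|/2$, the Hessian also gives the bound $O(r^2/x^2)$. Splitting the sum at $r=x^2$ shows that $S_\infty f$ is bounded on $\Omega$. Thus Algorithm 1 has bounded cost and variance there.

However, $\beta_\infty((2^{-i},0),4^{-i})\ge4^{-i}/2$. By Lemma 4, no unbiased sampler has these bounds if the law of $N$ is independent of $\mu$. This excludes every multilevel scheme that draws its sample size in advance.

## 5 Conclusion

We have characterized unbiased estimation at finite cost and variance in two settings: almost everywhere for functions of a scalar mean, and locally uniformly for bounded semialgebraic functions in any dimension.

Two cases remain open. For general $f$ with $k\ge2$, Theorems 1 and 2 use different exponents $u$ and do not give an exact criterion. We also do not characterize uniform bounds outside the semialgebraic class.

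## Appendix

Constants in $\lesssim$ depend only on $k,p,u$ unless stated otherwise.

### A.1 Proof of Theorem 1

Write $\beta=\beta_{2k}$. Then $\beta\le1$, and the exponent in (2) is $1/2$.

Generate all $x_j,Y_j$ independently in advance, which defines $s_j,q_j,T_j$ for every $j$. Given these, the algorithm reaches level $j$ with probability $s_j$ and stops there with probability $(1-q_j)s_j$.

**Locating the mean.** Let $z_j=\max(1,|x_j-\mu|/t_j)$. If $z_j>z\ge1$, then in some coordinate at least six of the eleven averages err by more than $zt_j/\sqrt k$. Chebyshev's inequality gives

$$
\mathbb P(z_j>z)\le k\binom{11}{6}(8kz^2)^{-6}\le z^{-12}/100 .
$$

In particular $\mathbb Ez_j^{10}\lesssim1$.

**An envelope.** Put $h_0=1$ and $h_j=\max\{h_{j-1}/8,\ \beta(\mu,t_j)\}$. By (2) and a geometric sum,

$$
h_j/8\le h_{j+1}\le\sqrt2\,h_j,\qquad A:=\sum_j2^jh_j\lesssim1+S_{2k}f(\mu).
$$

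For $z\ge1$ we also have

$$
\beta(\mu,zt_j)\lesssim z^3h_j. \tag{3}
$$

If $zt_j\ge1$, this holds because $z^3h_j\ge8^jh_j\ge1$. Otherwise choose $i\le j$ with $t_{i+1}<zt_j\le t_i$. Then $\beta(\mu,zt_j)\le\sqrt2h_i\le\sqrt2\,8^{j-i}h_j$, and $2^{j-i}<2z$.

**Size of the increments.** Let $\Pi_j$ be the least-squares affine fit on $B(\mu,t_j)$. Let $T$ be the fit on $B(x,t)$, where $t\in\{t_j,2t_j\}$ and $|x-\mu|\le zt$ with $z\ge1$. Both balls lie in $B(\mu,4zt_j)$. Let $\ell$ be a best affine $L^{2k}$ approximation to $f$ on this larger ball.

By Hölder's inequality and (3), the root mean square of $f-\ell$ on either smaller ball is $\lesssim z^4h_j$. Least-squares projection fixes $\ell$ and is a contraction. So $T-\ell$ and $\Pi_j-\ell$ obey the same bound on their respective balls. An affine function with root mean square $m$ on $B(x,t)$ has size $\lesssim m(1+|y-x|/t)$ at $y$. Therefore

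$$
|(T-\Pi_j)(y)|\lesssim z^5h_j\,(1+|y-\mu|/t_j). \tag{4}
$$

Let $\Delta_j=(T_j-T_{j-1})(Y_j)$. Apply (4) to $T_j$ and $T_{j-1}$. Since $Y_j$ is independent of them and $\mathbb E|Y_j-\mu|^2\le kt_j^2$,

$$
\mathbb E\Delta_j^2\lesssim h_j^2. \tag{5}
$$

For $j=0$, use $T_{-1}=0$ and $|\Pi_0(y)|\lesssim1+|y-\mu|$.

**Unbiasedness.** We have $\mathbb E|D|=\sum_j\mathbb E|\Delta_j|<\infty$. Since the fits are affine,

$$
\mathbb ED=\sum_j\mathbb E\Delta_j=\sum_j\mathbb E\big[T_j(\mu)-T_{j-1}(\mu)\big]=\lim_j\mathbb ET_j(\mu).
$$

By (4), $\mathbb E|T_j(\mu)-\Pi_j(\mu)|\lesssim h_j\to0$. The value $\Pi_j(\mu)$ is the average of $f$ over $B(\mu,t_j)$, which tends to $f(\mu)$.

**Cost.** Step 3 gives $s_{j+1}\le s_j/8+t_j\beta(x_j,2t_j)$. By (2) and (3), $\beta(x_j,2t_j)\lesssim z_j^4h_j$. Thus

$$
4^{j+1}\mathbb Es_{j+1}\le\tfrac12\,4^j\mathbb Es_j+C2^jh_j,
$$

and $\mathbb EN\lesssim\sum_j4^j\mathbb Es_j\lesssim A$.

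**Second moment.** Let $R_j=t_jh_j/s_j$, so that $R_0=1$ and $R_{j+1}\le R_j/(\sqrt2q_j)$. Hence $R_{j+1}\le6R_j$ always, and $R_{j+1}\le0.81R_j$ when $q_j=7/8$.

Suppose that $q_j=1/8$ and $z_j=1$. Then $B(\mu,t_{j+1})\subset B(x_j,2t_j)$, so

$$
\beta(\mu,t_{j+1})\le2\beta(x_j,2t_j)\le2s_j/t_j .
$$

The definition of $h_{j+1}$ now gives $R_{j+1}\le\max(R_j/2,\,8)$.

The variable $z_j$ is independent of $R_j$ and exceeds $1$ with probability at most $1/100$. It follows that $\mathbb ER_{j+1}\le0.87\,\mathbb ER_j+8$, so $\sup_j\mathbb ER_j\lesssim1$.

For $j\ge1$ we have $s_j\ge s_{j-1}/8$. Moreover $s_{j-1}$ depends only on $x_0,\dots,x_{j-2}$, so it is independent of $\Delta_j$. By (5),

$$
\mathbb ED^2=\sum_j\mathbb E\frac{\Delta_j^2}{(1-q_j)s_j}
\lesssim1+\sum_{j\ge1}\frac{h_j^2\,\mathbb ER_{j-1}}{t_{j-1}h_{j-1}}\lesssim A .\qquad\blacksquare
$$

### A.2 Proof of Theorem 2

The part of a sampler that uses at most $4^j$ Gaussian samples has a mean that is smooth at scale $t_j$. The first lemma makes this precise, even when the sampler is controlled only on a measurable set.

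**Lemma 1.** *Let $t=t_j$, $n=4^j$ and $x\in\mathbb R^k$.*

*(a) Let $H$ be $\mathcal F_n$-measurable and put $F(y)=\mathbb E_yH$. Let $K$ be measurable with $|B(x,4t)\setminus K|\le\frac12|B(0,t)|$. If the integral below is finite, then $F$ is $C^2$ on $B(x,t)$ and*

$$
\sup_{B(x,t)}\big(|F|+t|\nabla F|+t^2|\nabla^2F|\big)\lesssim t^{-k}\int_{K\cap B(x,4t)}\mathbb E_z|H|\,dz .
$$

*(b) If $Q\in\mathcal F_n$ and $|y-x|\le4t$, then $\mathbb P_y(Q)^2\le e^{16}\,\mathbb P_x(Q)\,\mathbb P_{2y-x}(Q)$.*

*Proof.* Let $Z=t\sum_{i\le n}(X_i-x)$. On $\mathcal F_n$, the likelihood ratio of mean $x+tv$ to mean $x$ is $L_v=\exp(\langle v,Z\rangle-|v|^2/2)$.

For $|v|\le1$, $L_v$ and its first two derivatives in $v$ are $\lesssim e^{2|Z|}$. On the unit ball centered at $3Z/|Z|$ (any direction if $Z=0$), we have $L_v\ge e^{2|Z|-8}$. At least half of that ball lies in $V=\{v:|v|\le4,\ x+tv\in K\}$. Therefore $e^{2|Z|}\lesssim\int_VL_v\,dv$. Multiplying by $|H|$ and taking $\mathbb E_x$ proves (a), and justifies differentiating under the expectation.

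Part (b) follows from Cauchy–Schwarz and $L_v^2=e^{|v|^2}L_{2v}$. ∎

Given $J\ge0$, split the output as

$$
H_J=D\,\mathbf 1\{N\le4^J\},\qquad H_j=D\,\mathbf 1\{4^{j-1}<N\le4^j\}\quad(j>J). \tag{6}
$$

**Lemma 2 (Extension).** *Let $p,u$ be as in Theorem 2, and let $f$ be Borel. Suppose a sampler debiases $f$ at $\gamma_\mu$ for every $\mu$ in a bounded measurable set $K$, and $w\in L^p(K)$. Put*

$$
K_J=\{\mu\in K:\ |B(\mu,5t_j)\setminus K|\le\tfrac12|B(0,t_j)|\ \text{for all }j\ge J\}.
$$

*There is $\tilde f\in L^u$, equal to $f$ on $K_J$, with $\|S_u\tilde f\|_{L^p(\mathbb R^k)}\lesssim2^J\|w\|_{L^p(K)}$. If $k=1$, then $\tilde f$ is bounded, continuous and of bounded variation.*

*Proof.* Let $a_j(z)=2^j\,\mathbb E_z|H_j|$ for $z\in K$, and $a_j=0$ elsewhere. On $K$, Cauchy–Schwarz gives

$$
\sum_{j\ge J}a_j(z)\le2^{J+1}\mathbb E_z\big[|D|\sqrt N\big]\le2^{J+1}w(z). \tag{7}
$$

Fix a smooth $\psi\ge0$, supported in the open unit ball, whose translates by $k^{-1/2}\mathbb Z^k$ sum to one. For $j\ge J$ and each $x\in t_jk^{-1/2}\mathbb Z^k$ such that $B(x,t_j)$ meets $K_J$, define

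$$
\varphi_{j,x}(y)=\psi\big((y-x)/t_j\big)\,\mathbb E_yH_j
$$

on $B(x,t_j)$, and extend it by zero. By the definition of $K_J$, Lemma 1(a) applies and gives

$$
|\varphi_{j,x}|+t_j|\nabla\varphi_{j,x}|+t_j^2|\nabla^2\varphi_{j,x}|\lesssim\alpha_{j,x}:=t_j^{1-k}\int_{B(x,4t_j)}a_j .
$$

Let $\tilde f=\sum_{j,x}\varphi_{j,x}$. At $\mu\in K_J$ this series converges absolutely to $\sum_j\mathbb E_\mu H_j=f(\mu)$.

Since $1-k+k/u>0$, we have $\|\varphi_{j,x}\|_u\lesssim\int_{B(x,4t_j)}a_j$. The balls at each level have bounded overlap. By (7), the series therefore converges absolutely in $L^u$ and almost everywhere. For $k=1$, the supremum and the total variation of $\varphi_{j,x}$ obey the same summable bound, which proves the last assertion.

Consider one term $\varphi$, with parameters $x,t,\alpha$. Its oscillation $\beta_u(\mu,r)$ vanishes for $r<|\mu-x|-t$. By Taylor's formula and the size of the support, it is always $\lesssim\alpha\min\{(r/t)^2,(t/r)^{k/u}\}$. Dividing by $r$ and summing over dyadic $r$ gives

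$$
S_u\varphi(\mu)\lesssim\frac\alpha t\,\omega\Big(\frac{\mu-x}t\Big),\qquad\omega(v)=(1+|v|)^{-1-k/u}.
$$

Put $\omega_j=t_j^{-k}\omega(\cdot/t_j)$. Subadditivity and bounded overlap yield $S_u\tilde f\lesssim\sum_j\omega_j*a_j$.

The kernel $\omega$ is radially decreasing and integrable. Hence $\omega_j*G\lesssim\mathcal MG$ for $G\ge0$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. This operator is bounded on $L^{q}$ for $1<q\le\infty$ (both facts are in Stein 1970, Chapters I and III). Let $p'>1$ be conjugate to $p$. By (7),

$$
\int G\,S_u\tilde f\lesssim\int\mathcal MG\sum_ja_j\lesssim2^J\|w\|_{L^p(K)}\|G\|_{p'} .
$$

Duality finishes the proof. ∎

To prove Theorem 2, we may assume $w\in L^p(U^+)$. Let $K$ be the full-measure subset of $U^+$ on which the sampler debiases $f$. Then $K_J$ contains almost every point at distance less than $t_J$ from $U$. So $f$ and $\tilde f$ have the same oscillations on $B(\mu,t_j)$ for $\mu\in U$ and $j\ge J$. The levels $j<J$ contribute at most $2^J$. Thus $S_uf\le2^J+S_u\tilde f$ on $U$, and Lemma 2 gives the result. ∎

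### A.3 Proof of Theorem 3

The next lemma joins countably many samplers. It uses the identification procedure of Cover (1973) and Dembo and Peres (1994).

**Lemma 3 (Gluing).** *Let $C_1,C_2,\dots\subset\mathbb R^k$ be closed, and suppose $f$ agrees on $C_m$ with a bounded Borel function $f_m$.*

*(a) If each $f_m$ is $C^2$ with compact support, one sampler debiases $f$ at all $P\in\mathcal P(\mu)$ for every $\mu\in\bigcup_mC_m$, with $\mathbb EN\lesssim1$.*

*(b) If each $S_{2k}f_m$ is finite almost everywhere, one sampler debiases $f$ at all $P\in\mathcal P(\mu)$ for almost every $\mu\in\bigcup_mC_m$.*

*Proof.* After rescaling, Theorem 1 gives a sampler for $f_m$ and a bound $b_m(\mu)$ on its cost plus second moment. Set $b_m=\infty$ where that theorem does not apply.

Choose constants $\ell_m\ge1$ such that $\Lambda(\mu)=\sup_mb_m(\mu)/\ell_m$ is at most $1$ in case (a), and finite almost everywhere in case (b). In case (a) this is possible because each $b_m$ is bounded. In case (b), require $|\{b_m>\ell_m\}\cap B(0,m)|\le2^{-m}$ and use Borel–Cantelli.

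For $n\ge1$, a coordinatewise median of $O(n)$ averages of $O(n^2)$ samples gives $y_n$ with $\mathbb P(|y_n-\mu|>1/n)\le4^{-n}$. Let $m_n$ be the least $m\le n$ with $\ell_m\le n$ and $\operatorname{dist}(y_n,C_m)\le1/n$. If there is none, put $m_n=0$. Also put $m_0=0$ and $f_0=0$.

The new sampler draws $n\ge1$ with probability $2^{-n}$ and computes $m_{n-1}$ and $m_n$. If they agree, it returns $0$. Otherwise it runs the samplers for $f_{m_n}$ and $f_{m_{n-1}}$ on fresh data and returns $2^n$ times the difference of their outputs.

Suppose $\Lambda=\Lambda(\mu)<\infty$, and let $m^*$ be the least index with $\mu\in C_{m^*}$. The earlier sets are closed, so they lie at positive distance from $\mu$. Hence $\mathbb P(m_n\ne m^*)\le4^{-n}$ for all large $n$. Every sampler run at stage $n$ has $b_m(\mu)\le\Lambda n$. Therefore

$$
\mathbb EN\lesssim\sum_n2^{-n}(n^3+\Lambda n)\lesssim1+\Lambda,
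\qquad
\mathbb ED^2\le\sum_n2^n\cdot4\Lambda n\,\mathbb P(m_n\ne m_{n-1})<\infty .
$$

Finally $|f_{m_n}(\mu)|\le\sqrt{\Lambda n}$, so telescoping gives $\mathbb ED=\lim_n\mathbb Ef_{m_n}(\mu)=f_{m^*}(\mu)=f(\mu)$. ∎

We now prove Theorem 3. The implication $2\Rightarrow1$ is trivial, and $4\Rightarrow2$ follows from Theorem 1. For $3\Rightarrow2$, exhaust each piece up to a null set by compact sets and apply Lemma 3(b).

**$1\Rightarrow3$.** For an integer $n$, let $K$ consist of the $\mu\in E\cap[-n,n]$ at which the sampler debiases $f$ and $w(\mu)\le n$. By the Lebesgue density theorem, almost every point of $K$ lies in some $K_J$. As $n$ and $J$ vary, these sets cover almost all of $E$. Apply Lemma 2 with $p=1$ and $u=2$.

**$1\Rightarrow4$.** We adapt the Marcinkiewicz integral argument (Stein 1970, Chapter I). Keep $K_J$ and $\tilde f$ as above, and let $C\subset K_J$ be compact and nonempty. The function $e=f-\tilde f$ has locally bounded variation and vanishes on $C$. It suffices to show that $S_2e<\infty$ almost everywhere on $C$.

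Take a bounded open interval containing the $1$-neighborhood of $C$. Let $I_1,I_2,\dots$ be the components that remain when $C$ is removed. Each has an endpoint in $C$, so the numbers $v_i=\sup_{I_i}|e|$ are summable.

Write $\delta_i(\mu)=\operatorname{dist}(\mu,I_i)$. The root mean square of $e\mathbf 1_{I_i}$ on $B(\mu,r)$ is at most $v_i(|I_i|/r)^{1/2}$, and it is zero if $r<\delta_i(\mu)$. For $\mu\in C$ it follows that

$$
S_2e(\mu)\lesssim\sum_iv_i\,|I_i|^{1/2}\,\delta_i(\mu)^{-3/2}.
$$

The integral of the $i$-th term over $\{\delta_i\ge|I_i|\}$ is $O(v_i)$. So the terms with $\delta_i(\mu)\ge|I_i|$ have a finite sum almost everywhere. Since $\sum_i|I_i|<\infty$, Borel–Cantelli shows that almost every $\mu$ has only finitely many other terms. Each of those is finite unless $\mu$ is an endpoint of some $I_i$. ∎

### A.4 Proof of Theorem 4

The following lemma does not require $f$ to be semialgebraic.

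**Lemma 4.** *Suppose a sampler debiases $f$ at $\gamma_\mu$ for all $\mu$ in an open set $\Omega$, with locally bounded cost and second moment. For every compact $U\subset\Omega$ there is $J$ such that*

$$
\sup_{\mu\in U}\sum_{j\ge J}\big(2^j\beta_\infty(\mu,t_j)\big)^4<\infty .
$$

*If the law of $N$ does not depend on $\mu$, then also $2^j\beta_\infty(\mu,t_j)\to0$ uniformly on $U$.*

*Proof.* Choose $J$ so that the closed $8t_J$-neighborhood of $U$ lies in $\Omega$. Constants may depend on $J$ and on the sampler's bounds on that neighborhood.

Fix $\mu\in U$, and put $c_i=4^i\,\mathbb P_\mu(N>4^{i-1})$ for $i>J$. Then $\sum_ic_i\lesssim\mathbb E_\mu N\lesssim1$.

Let $y\in B(\mu,4t_i)$. Lemma 1(b), with Markov's inequality at the mean $2y-\mu$, gives $\mathbb P_y(N>4^{i-1})\lesssim4^{-i}c_i^{1/2}$. By Cauchy–Schwarz,

$$
\mathbb E_y\big[|D|\,\mathbf 1\{N>4^{i-1}\}\big]\lesssim t_ic_i^{1/4}. \tag{8}
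$$

Use the splitting (6), and let $j\ge J$. On $B(\mu,t_j)$, (8) shows that $f(y)$ differs from $\sum_{J\le i\le j}\mathbb E_yH_i$ by $O(t_jc_{j+1}^{1/4})$. By Lemma 1(a) with $K=\mathbb R^k$ and (8), the Hessian of $\mathbb E_yH_i$ on that ball is $O(2^ic_i^{1/4})$ for $J<i\le j$. For $i=J$ it is $O(1)$. Taylor's formula gives

$$
2^j\beta_\infty(\mu,t_j)\lesssim2^{-j}+\sum_{J<i\le j+1}2^{i-j}c_i^{1/4}.
$$

Young's inequality bounds the $\ell^4$ norm of the right side. If the $c_i$ do not depend on $\mu$, the right side tends to zero uniformly. ∎

We use four standard facts (Bochnak, Coste and Roy 1998):

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- The domain of a semialgebraic function splits into finitely many $C^2$ submanifolds on which the function is $C^2$.
- The members of a semialgebraic family have a uniformly bounded number of connected components.
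- A real-valued semialgebraic function of $\delta>0$ is $O(\delta^{-q})$ as $\delta\to0$, for some $q$.

**Part (a).** Split $\mathbb R^k$ into submanifolds as above. Each point of a submanifold has a compact neighborhood, within that submanifold, on which $f$ is the restriction of a compactly supported $C^2$ function on $\mathbb R^k$. Countably many of these neighborhoods cover $\mathbb R^k$. Apply Lemma 3(a).

**Part (b).** The implication $2\Rightarrow1$ is trivial.

For $1\Rightarrow4$, Lemma 4 bounds the number of dyadic $r\le1$ with $\beta_\infty(\mu,r)>\delta r$, uniformly on $U$. A sufficiently long window $[t/R,t]$ contains more dyadic scales than that.

For $3\Rightarrow2$, note that the average of $f$ over $B(\mu,t)$ is within $2\beta_\infty(\mu,t)$ of $f(\mu)$. Hence every point of $\Omega$ is regular. Since $S_{2k}f\le S_\infty f$, Theorem 1 applies.

It remains to prove $4\Rightarrow3$. Fix a closed ball $U\subset\Omega$. The function $\beta_\infty(\mu,r)$ is semialgebraic, at most $1$, and nondecreasing in $r$.

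Let $R(\delta)$ be the supremum of $t'/t$ over all $\mu\in U$ and all intervals $[t,t']\subset(0,1]$ throughout which $\beta_\infty(\mu,r)>\delta r$. Put $R(\delta)=1$ if there are none. By condition 4, $R$ is finite. It is also nonincreasing and semialgebraic, so $R(\delta)\le C\delta^{-q}$ on $(0,1]$ for some $C$ and $q$.

Suppose $b=\beta_\infty(\mu,t)/t>2$. Then $\beta_\infty(\mu,r)>r$ throughout $[t,bt/2]\subset(0,1]$. Thus $\beta_\infty(\mu,t)/t\le2R(1)$ for all $\mu\in U$ and $t\le1$.

The sets $\{r\in(0,1]:\beta_\infty(\mu,r)>\delta r\}$ have at most $m$ components, with $m$ independent of $\mu$ and $\delta$. Consequently

$$
\int_0^1\beta_\infty(\mu,r)\frac{dr}{r^2}
=\int_0^{2R(1)}\!\!\int_0^1\mathbf 1\{\beta_\infty(\mu,r)>\delta r\}\,\frac{dr}r\,d\delta
\le m\int_0^{2R(1)}\log R(\delta)\,d\delta<\infty .
$$

By monotonicity in $r$, $S_\infty f(\mu)$ is at most $1$ plus twice the left side. The bound does not depend on $\mu\in U$, which proves condition 3. ∎
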